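\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\title{Age-Optimal Early Sampling over an Erasure Queue\\ with a Sufficiently Slow ACK Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a link where a sample that finds the channel busy is corrupted but still served, and acknowledgements (ACKs) return through a second queue. For short ACK delays, the average age of information is known to be minimized by sampling early with a constant timer. We ask whether the constant timer survives when the ACK channel is slow. We assume i.i.d.\ service times, unlimited buffers, no sampling rate constraint, and no preemption while an uncorrupted sample is unacknowledged. For every forward delay of finite variance, we show that once the mean ACK service time reaches a finite threshold, a schedule that ignores the ACKs is exactly optimal among all causal policies. For every shifted exponential forward delay, equally spaced samples form such a schedule, and we determine their period. If instead the forward delay is constant except for rare spikes of a fixed size, equal spacing is not optimal. As the spike probability vanishes, alternating bursts and rests is asymptotically optimal, and it divides the excess age of the best constant timer by $3^{1/3}$.
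\end{abstract}

\section{Introduction}

The age of information (AoI) $\Delta_t$ is the time since the generation of the newest sample that a receiver holds. If the transmitter learns of each delivery at once, the average AoI is minimized by a threshold rule that never samples into a busy channel \cite{sun}. Threshold rules remain optimal under feedback delays if the transmitter is required to wait for each ACK \cite{pan}. Liyanaarachchi and Ulukus \cite{LU} removed that requirement. In their model, a sample that finds the channel busy is corrupted and is then served anyway, which makes the channel a variant of the erasure queue-channel \cite{mjc}. They assume that the ACK delay $X$ is almost surely at most the forward delay $Y$, so that ACKs never collide. Without a rate constraint, their optimal stationary policy takes an early sample when a constant timer expires, and uses the ACKs to recover when this sample is corrupted.

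We study the same system when the ACK channel is slow. One long transmission can now corrupt a whole run of samples before the transmitter hears of it. Fast sampling also overloads the ACK channel and so destroys the feedback. Is a constant timer still the right way to sample? Three points of the model have to be fixed first.

\begin{itemize}
\item \textbf{What happens to colliding packets?} We use the queueing abstraction of \cite{LU} in both directions, with unlimited buffers. Each channel is a first-come first-served (FCFS) queue, and a packet that has to wait is corrupted but still takes a service time. We call an uncorrupted sample \emph{clean}. Each delivered clean sample generates one ACK, which carries its delivery time.

\item \textbf{Can a corrupted ACK be read?} Our results hold either way. Our lower bounds let the transmitter read every ACK, and the policies that meet them read none.

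\item \textbf{When may the transmitter preempt?} A preemptive transmission empties the forward queue and starts a clean sample. We allow it only when the ACKs of all earlier clean samples have returned, as is the case in the policy of \cite{LU}. For unbounded $Y$, this follows from the rule in \cite{LU} that one must be certain of not cancelling a clean sample, since an unacknowledged sample may still be in service. For bounded $Y$ it is an assumption.
\end{itemize}

Apart from \cite{LU}, the closest work is that of Wang \cite{wang}, who places queues without corruption in both directions and designs near-optimal schedulers ranging from the instantaneous-ACK scheme to the open-loop scheme. Two-way delay systems with one or two outstanding packets are treated in \cite{moltafet}. Without feedback, periodic arrivals minimize the AoI of the FCFS G/M/1 queue among renewal arrivals \cite{talak}, and \cite{soysal} studies a server that discards blocked samples. Optimality of regular arrivals among arbitrary sequences is classically derived from convexity properties of the queue \cite{hajek}. Our cost is built from probabilities of runs of corrupted samples, and these are not convex. For example, with unit exponential service, a clean sample followed by gaps $G_1,G_2$ leads to two corrupted samples with probability $(1+G_2)e^{-G_1-G_2}$, whose Hessian is indefinite everywhere.

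Let $\E[Y]+v$ be the least average AoI attainable without feedback, and let \emph{periodic} mean equally spaced. We show that ACKs have no value at all when $\E[X]\geq 2v$ (Theorem~\ref{thm:open}). In this regime, periodic sampling is exactly optimal for every shifted exponential $Y$ (Theorem~\ref{thm:exp}), which is the main family in the experiments of \cite{LU}. For rare delay spikes, the answer depends on the distribution of the spike size. In the limit of vanishing spike probability, periodic sampling loses at most a factor $3^{1/3}$ in excess age, and this factor is attained (Theorem~\ref{thm:spike}).

\section{Problem Formulation}

Let $S_1\leq S_2\leq\cdots$ be the times of all samples, clean or not, and let $G_i=S_{i+1}-S_i$. The service times $Y_i\sim Y$ of the samples and $X_i\sim X$ of the ACKs are positive and mutually independent, with $m=\E[Y]$, $\E[Y^2]<\infty$ and $\E[X]<\infty$. Both queues start empty, and $\Delta_0=0$. A sample taken at the instant the queue empties is clean.

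A policy $\pi$ decides when to sample and preempt from a random seed and the ACKs returned so far, and takes finitely many samples in finite time. In particular, $S_i$ and the status of sample $i$ are determined by the seed, the $X$'s and $Y_1,\ldots,Y_{i-1}$. A policy is \emph{open-loop} if it ignores the ACKs and never preempts. A \emph{schedule} is a deterministic open-loop policy. Our problem is
\begin{align}\label{eq:problem}
AoI_{opt}=\inf_\pi\ \E\left[\limsup_{T\to\infty}\frac1T\int_0^T\Delta_t\,dt\right].
\end{align}

Without preemption, the waiting times obey $W_{i+1}=(W_i+Y_i-G_i)^+$, and sample $i$ is clean if and only if $W_i=0$. Hence, deleting samples or emptying the queue cannot corrupt a remaining clean sample. We refer to this as \emph{monotonicity}.

Let $a_t$ be the time since the last clean sample was \emph{taken}, with $a_t=t$ before the first one, and let $I(T)=\int_0^Ta_t\,dt$. Define
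\begin{align}
V(T)=\inf_{\text{schedules}}\E[I(T)],\qquad v=\sup_{T>0}\frac{V(T)}{T}.
\end{align}
Our first lemma lets us work with $a_t$ in place of $\Delta_t$.

\begin{lemma}\label{lem:age}
Under any policy, $\int_0^T\Delta_t\,dt=(1+o(1))I(T)+mT$ almost surely (a.s.).
\end{lemma}

\begin{Proof}
If there are finitely many clean samples, both integrals are $T^2/2+O(T)$. Otherwise, let $R_1<R_2<\cdots$ be the clean sampling times, $R_0=0$ and $\tau_l=R_l-R_{l-1}$. Let $Y_{(l)}$ be the service time of the $l$th clean sample. It is a copy of $Y$ independent of the past. Clean samples are never preempted, so $\tau_{l+1}\geq Y_{(l)}$ and $\sum_l\tau_l^2=\infty$. The strong law for martingales gives
\begin{align}
\sum_{l\leq n}\tau_lY_{(l)}=mR_n+o\Big(\sum_{l\leq n}\tau_l^2\Big).
\end{align}
The difference $\Delta_t-a_t$ equals $\tau_l$ on $[R_l,R_l+Y_{(l)})$ and is zero outside these intervals. For $R_n\leq T<R_{n+1}$, its integral over $[0,T]$ therefore lies between the above sums for $n-1$ and $n$. The claim follows from $\sum_{l\leq n}\tau_l^2\leq 2I(T)$ and $T-R_{n-1}\leq 2\sqrt{I(T)}$.
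\end{Proof}

For a schedule, let $J_j$ be the length of the run of corrupted samples that ends with sample $j$, so $J_j=0$ if that sample is clean. On $[S_j,S_{j+1})$ we have $a_t=t-S_j+\sum_{k=1}^{J_j}G_{j-k}$. Fix a number $\beta$ and put $\phi(x)=x^2/2-\beta x\geq-\beta^2/2$. If the schedule has $n_0+1$ samples in $[0,T)$, then
\begin{align}\label{eq:area}
\E[I(T)]-\beta T\geq-\beta^2+\sum_{i=1}^{n_0}\phi(G_i)+\sum_{1\leq i<j\leq n_0}G_iG_j\,\PP(J_j\geq j-i),
\end{align}
where $-\beta^2$ accounts for the two end intervals. An analogous expansion for independent erasures is used in \cite{munari}. If $Y\geq C$ a.s., a sample taken less than $C$ after its predecessor is surely corrupted, and deleting it cannot increase $I(T)$. When bounding $V(T)$ from below, we may therefore assume $G_i\geq C$.

For $0\leq n<j$, let $J_{j,n}$ be the value of $J_j$ when the samples before sample $j-n$ are deleted. Then $0\leq J_{j,n}\leq n$, $J_{j,j-1}=J_j$, and $J_{j,n}$ is non-decreasing in $n$ by monotonicity.

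\begin{lemma}\label{lem:per}
Under periodic sampling with period $K$,
\begin{align}\label{eq:SA}
\E[J_{j,n}-J_{j,n-1}]=P_n,\qquad\text{where } P_n=\PP(Y_1+\cdots+Y_n>nK).
\end{align}
The average AoI is $m+v_K$ a.s., where $v_K=K\big(\frac12+\sum_{n\geq1}P_n\big)$. Moreover, $v_K<\infty$ for $K>m$, and $v<\infty$.
\end{lemma}

\begin{Proof}
Put $U_k=\sum_{l=1}^k(Y_{j-l}-K)$. In the system started from sample $j-n$, sample $j-k$ is clean if and only if $U_{k'}\leq U_k$ for all $k<k'\leq n$. Thus, $J_{j,n}$ is the index of the first maximum of $U_0,\ldots,U_n$. By Sparre Andersen's theorem \cite[Sec.~XII.8]{feller}, this index has the law of the number of strictly positive terms among $U_1,\ldots,U_n$. This proves (\ref{eq:SA}).

The integral of $a_t$ over the $j$th gap is $K^2(\frac12+J_j)$. Extend $(Y_i)$ to all integer indices. For $j>n$ we have $J_{j,n}\leq J_j\leq J_{j,\infty}$, and both bounds are stationary and ergodic in $j$. The ergodic theorem, followed by $n\to\infty$, gives $I(T)/T\to v_K$, and Lemma~\ref{lem:age} applies. Since $Y$ has finite variance, $\sum_nP_n<\infty$ for $K>m$ by the Hsu--Robbins theorem \cite{hr}. Finally, $\E[a_t]\leq K(1+\sum_nP_n)$ for all $t$, so $v<\infty$.
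\end{Proof}

The next theorem rests on a simple conflict. A policy can keep the ACK queue short only by delivering clean samples at a rate of at most $1/\E[X]$. A policy that lets the ACK queue grow receives only stale feedback.

\begin{theorem}\label{thm:open}
The least average AoI of an open-loop policy is $m+v$, and some schedule attains it. Every policy satisfies
\begin{align}\label{eq:converse}
\liminf_{T\to\infty}\frac1T\int_0^T\Delta_t\,dt\geq m+\min\left\{v,\frac{\E[X]}{2}\right\}\quad\text{a.s.}
\end{align}
Hence, if $\E[X]\geq2v$, then $AoI_{opt}=m+v$ and a schedule is optimal.
\end{theorem}

\begin{Proof}
Fix $M>0$. Call the block $[kM,(k+1)M)$ \emph{blind} if the unfinished work in the ACK queue at time $kM$ exceeds $M$. Let $\mathcal F_k$ be generated by the seed, all the $X$'s, and the service times of the samples taken before $kM$. Blindness is $\mathcal F_k$-measurable.

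Throughout a blind block some clean sample is unacknowledged, so there is no preemption. No ACK generated after $kM$ returns during the block either. The sampling times in the block are therefore determined by $\mathcal F_k$, while their service times are independent of $\mathcal F_k$. Let $c_k\in[0,M^2/2]$ be the integral of $a_t$ over the block, recomputed with an empty queue and $a_{kM}=0$ at its start. By monotonicity, the true integral is at least $c_k$. By definition, $\E[c_k\mid\mathcal F_k]\geq V(M)$.

The partial sums of $\mathbf 1_{\{\text{block $k$ is blind}\}}(c_k-\E[c_k\mid\mathcal F_k])$ form a martingale with bounded increments, which grows sublinearly a.s. Hence, any $n$ consecutive blind blocks within $[0,T]$ contribute at least $nV(M)-o(T)$ to $I(T)$, uniformly in their position.

Now let $t$ be the start of a block that is not blind, and let $n(t)$ be the number of ACKs generated by time $t$. Then $X_1+\cdots+X_{n(t)}\leq t+M$, so $n(t)\leq t/\E[X]+o(t)$. At most $n(t)+1$ clean samples were taken by time $t$. The Cauchy--Schwarz inequality gives
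\begin{align}\label{eq:slow}
I(t)\geq\frac{t^2}{2(n(t)+2)}\geq\frac{\E[X]}{2}\,t-o(t).
\end{align}
Let $t$ be the last such start in $[0,T]$, which exists because the first block is not blind. Then
\begin{align}
I(T)\geq\frac{\E[X]}{2}\,t+\frac{V(M)}{M}(T-t)-o(T).
\end{align}
Taking a sequence of $M$ with $V(M)/M\to v$ and using Lemma~\ref{lem:age} proves (\ref{eq:converse}).

For an open-loop policy, the argument for blind blocks applies to every block and gives the lower bound $m+v$. Appendix~\ref{app:exist} constructs a schedule that attains it.
\end{Proof}

It remains to find the best schedule. We first take $Y=C+Exp(\gamma)$ with $C\geq0$, and choose the unit of time so that $\gamma=1$. For $\delta>1$, let $\sigma\in(0,1)$ solve $\sigma=e^{-\delta(1-\sigma)}$, and put
\begin{align}\label{eq:param}
\nu=\delta\sigma,\qquad H=\frac{\sigma}{(1-\sigma)(1-\nu)},\qquad s=\frac{\sigma}{(1-\nu)^3},\qquad\rho=\frac{\sigma(2-\sigma-\nu)}{(1-\sigma)^2}.
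\end{align}
Write $\Pi(x)$ for a Poisson variable of mean $x$. For $K=C+\delta$ we have $P_n=\PP(\Pi(n\delta)<n)$, whose derivative in $\delta$ is $P_n'=-n\PP(\Pi(n\delta)=n-1)$. We will use
\begin{align}\label{eq:series}
\sum_nP_n=H,\qquad\sum_nnP_n=s(1+\rho),\qquad-\sum_nP_n'=s.
\end{align}
To see these, let $\xi(x)$ be the power series solving $\xi=xe^{-\delta(1-\xi)}$. Its radius of convergence is $e^{\delta-1}/\delta>1$, and $\xi(1)=\sigma$. Lagrange inversion gives $-\log(1-\xi)=\sum_nP_nx^n/n$ and $\xi=-\sum_nP_n'x^n/n^2$. Applying $x\frac{d}{dx}=\frac{\xi}{1-\delta\xi}\frac{d}{d\xi}$ once or twice and setting $x=1$ yields (\ref{eq:series}).

Thus $v_K=K(\frac12+H)$, and its derivative in $K$ vanishes when
\begin{align}\label{eq:root}
(C+\delta)\,s=\tfrac12+H.
\end{align}
At $\delta=2.5$ we have $\sigma=0.1073\ldots$ and $(\frac12+H)/s=2.42\ldots<\delta$, while $(\frac12+H)/s$ grows exponentially in $\delta$. So (\ref{eq:root}) has a root $\delta\geq2.5$. We fix such a root and set $K=C+\delta$ and $\beta=v_K$.

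To bound the last sum in (\ref{eq:area}), we separate the two roles of a gap: it weights the cost, and it lets the queue drain. Consider a finite list $\mathcal L$ of \emph{cells} $(w_i,z_i)$ with non-negative entries. Take independent $N_i\sim\Pi(z_i)$, and define
\begin{align}\label{eq:Phi}
Q_1=0,\quad Q_{i+1}=(Q_i+1-N_i)^+,\qquad\Phi(\mathcal L)=\sum_{i<j}w_iw_j\,\PP(Q_{i+1}>0,\ldots,Q_j>0).
\end{align}
If all $g_i=G_i-C$ are non-negative, our waiting times are those of a queue with unit exponential service and gaps $g_i$. The numbers of customers found by its arrivals have the law of $(Q_i)$ with $z_i=g_i$. The last sum in (\ref{eq:area}) is therefore $\Phi$ of the cells $(G_i,g_i)$.

The next lemma bounds $\Phi$ by a sum over single cells. Let $D(x)=x-1-\log x$ and
\begin{align}\label{eq:h}
h(w,z)=K^2\left[H\left(1+2\log\frac wK\right)+\delta s\left(1-\frac z\delta-\rho D\Big(\frac z\delta\Big)\right)\right].
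\end{align}

\begin{lemma}\label{lem:tangent}
If $0<w_i,z_i\leq B$ for all $i$, with $B\geq2$, then $\Phi(\mathcal L)\geq\sum_ih(w_i,z_i)-O(\log B)$. The implied constant depends only on $K$ and $\delta$.
\end{lemma}

\begin{Proof}
Here let $J_{j,n}$ be the length of the run of positive $Q$'s ending at $j$ when the recursion is restarted from $Q_{j-n}=0$. It is again non-decreasing in $n$. The event $A_{j,n,k}=\{J_{j,n-1}<k\leq J_{j,n}\}$ depends only on $N_{j-n},\ldots,N_{j-1}$, and
\begin{align}
\Phi(\mathcal L)=\sum_j\sum_{n=1}^{j-1}\sum_{k=1}^nw_jw_{j-k}\,\PP(A_{j,n,k}).
\end{align}
Let $\E_\delta$ denote expectation when every $N_l$ has mean $\delta$. The likelihood ratio with respect to this law is $\prod_l(z_l/\delta)^{N_l}e^{\delta-z_l}$. As in the standard change-of-measure bound, $e^y\geq1+y$ gives
\begin{align}\label{eq:linear}
w_jw_{j-k}\PP(A_{j,n,k})\geq K^2\,\E_\delta\bigg[\mathbf 1_{A_{j,n,k}}\bigg(1+\log\frac{w_j}{K}+\log\frac{w_{j-k}}{K}+\sum_{l=j-n}^{j-1}\Big(N_l\log\frac{z_l}{\delta}+\delta-z_l\Big)\bigg)\bigg].
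\end{align}
We have $\sum_k\mathbf 1_{A_{j,n,k}}=J_{j,n}-J_{j,n-1}$, and by (\ref{eq:SA}) its expectation is $P_n$ for every $\delta$. Differentiating this identity in $\delta$ gives
\begin{align}
\E_\delta\bigg[(J_{j,n}-J_{j,n-1})\sum_{l=j-n}^{j-1}N_l\bigg]=\delta(nP_n+P_n').
\end{align}

Sum (\ref{eq:linear}) and collect the terms by cell, assigning the constant $1$ to cell $j$. Suppose first that we also include the windows $\{j-n,\ldots,j\}$ that extend beyond the list. By translation invariance and (\ref{eq:series}), each cell then receives the quantities $1$, $\log(w/K)$, $\log(z/\delta)$ and $\delta-z$ with coefficients $K^2H$, $2K^2H$, $K^2\delta s\rho$ and $K^2s(1+\rho)$. Their sum is $h(w,z)$.

For each $n$, at most $2n$ windows meet the list without being contained in it. Each has non-negative coefficients of total at most $K^2P_n(3+n+\delta n)$. These totals are summable, since $P_n$ decays exponentially. The four quantities are bounded above by $O(\log B)$, so removing the extra windows lowers the sum by at most $O(\log B)$.
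\end{Proof}

The logarithms make Lemma~\ref{lem:tangent} useless for very short gaps. We deal with such a gap by deleting it at random and enlarging it when it survives. Put $p(x)=\PP(\Pi(x)\geq2)$.

\begin{lemma}\label{lem:delete}
Let $(G,g)$ be a cell of $\mathcal L$, and suppose that $\theta\in[0,1]$ and $(w,z)$ satisfy
\begin{align}\label{eq:adm}
\theta w=G,\qquad z\geq g,\qquad\theta p(z)\geq p(g).
\end{align}
Form $\mathcal L'$ by replacing this cell by $(w,z)$ with probability $\theta$, and deleting it otherwise. Then $\E[\Phi(\mathcal L')]\leq\Phi(\mathcal L)$.
\end{lemma}

\begin{Proof}
Let $l$ be the index of the cell. We compare the terms of (\ref{eq:Phi}) one pair of cells at a time. The indicator of each event there is non-increasing in $N_l$. If the pair contains $l$, the expected weight is unchanged, and the probability does not increase because $z\geq g$.

For any other pair, deleting cell $l$ has the same effect as setting $N_l=1$, which gives $Q_{l+1}=Q_l$. So $N_l$ is replaced by a variable $N'$ that equals $\Pi(z)$ with probability $\theta$ and equals $1$ otherwise. Clearly $\PP(N'\geq1)\geq\PP(\Pi(g)\geq1)$. For $k\geq2$, the ratio $\PP(\Pi(x)\geq k)/p(x)$ is non-decreasing in $x$, because the Poisson family has monotone likelihood ratios. Hence (\ref{eq:adm}) gives $\PP(N'\geq k)\geq\PP(\Pi(g)\geq k)$. Thus $N'$ stochastically dominates $N_l$, and the term does not increase.
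\end{Proof}

\begin{theorem}\label{thm:exp}
Let $Y=C+Exp(\gamma)$ with $C\geq0$ and rate $\gamma>0$. Let $\delta\geq2.5$ solve $(\gamma C+\delta)s=\frac12+H$, with $H$ and $s$ as in (\ref{eq:param}), and put $K^*=C+\delta/\gamma$. Then sampling with period $K^*$ is optimal among all open-loop policies. If $\E[X]\geq K^*(1+2H)$, it is optimal among all policies, and
\begin{align}
AoI_{opt}=C+\frac1\gamma+K^*\left(\frac12+H\right).
\end{align}
\end{theorem}

\begin{Proof}
Take $\gamma=1$. Appendix~\ref{app:scalar} shows that for every $g\geq0$ and $G=C+g$, there are $\theta,w,z$ that satisfy (\ref{eq:adm}), $0<w\leq\max\{G,K\}$, $0<z\leq\max\{g,\delta\}$ and
\begin{align}\label{eq:scalar}
\phi(G)+\theta\,h(w,z)\geq0.
\end{align}
Consider a schedule on $[0,T)$ with gaps $G_i\geq C$. Apply Lemma~\ref{lem:delete} to each cell in turn with these choices, and then apply Lemma~\ref{lem:tangent} to the resulting random list. By (\ref{eq:area}),
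\begin{align}
\E[I(T)]-\beta T\geq\sum_i\big[\phi(G_i)+\theta_ih(w_i,z_i)\big]-O(\log T)\geq-O(\log T),
\end{align}
uniformly over schedules. Thus $v\geq\beta=v_K$. Lemma~\ref{lem:per} and Theorem~\ref{thm:open} complete the proof.
\end{Proof}

The same policy remains optimal under the rate constraint of \cite{LU} whenever $f_{max}\geq1/K^*$, since it is then feasible.

We now show that Theorem~\ref{thm:exp} does not extend to all distributions. Let $Y=1+L$ with probability $\epsilon$, which we call a \emph{spike}, and $Y=1$ otherwise. Here $L>0$ has a fixed law with $\E[L^2]<\infty$. Without spikes, the optimal AoI is $3/2$. As $m=1+O(\epsilon)$, the excess over $3/2$ is $v-\frac12+O(\epsilon)$ for the best schedule.

For $d>0$, the \emph{burst-and-rest} schedule repeats a frame of $n$ samples. The first $n-b$ gaps of a frame equal $1$ and the last $b$ equal $1+d/b$, where
\begin{align}
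n=\left\lceil\left(\frac{3d}{2\epsilon}\right)^{1/3}\right\rceil,\qquad b=\lceil\sqrt n\,\rceil.
\end{align}

\begin{theorem}\label{thm:spike}
Put $f(\mu)=\frac34(2\epsilon\mu)^{1/3}$. The following hold as $\epsilon\to0$.
\begin{enumerate}
\item[(a)] $\inf_Kv_K-\frac12\sim f(\E[L^2])$.
\item[(b)] $v-\frac12\geq(1-o(1))f(\E[L^2]/3)$.
\item[(c)] If $L$ has a non-increasing density on $(0,\infty)$, then $v-\frac12\sim f(\E[L^2])$.
\item[(d)] If $L\leq d$ and $\PP(L>x)\geq1-x/d$ on $[0,d)$, then $v-\frac12\sim f(d^2/3)$, and the burst-and-rest schedule attains this excess asymptotically.
\end{enumerate}
For a fixed law of $X$ with $\E[X]>1$, we have $AoI_{opt}=m+v$ for all small $\epsilon$.
\end{theorem}

\begin{Proof}
We begin with the lower bounds. Let $\psi$ be non-increasing, with $0\leq\psi(x)\leq\PP(L>x)$ and $\mu=2\int_0^\infty x\psi(x)\,dx>0$. Put $M=\lceil\epsilon^{-1/2}\rceil$ and
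\begin{align}
\Gamma(x)=\frac x2+\epsilon(1-\epsilon)^M\sum_{k=1}^Mk\psi(kx),\qquad\Gamma_*=\inf_{x\geq0}\Gamma(x).
\end{align}
Note that $(1-\epsilon)^M\to1$ and $M\epsilon^{1/3}\to\infty$. Along any sequence with $x\epsilon^{-1/3}\to y\in[0,\infty]$, Fatou's lemma applied to the Riemann sum gives $\liminf\epsilon^{-1/3}\Gamma(x)\geq y/2+\mu/(2y^2)$. Minimizing over $y$,
\begin{align}\label{eq:Gamma}
\Gamma_*\geq(1-o(1))f(\mu).
\end{align}

Consider a schedule with gaps $1+g_i\geq1$, and let $j>M$. Suppose that sample $j-k$ is the only spike among the $M$ samples before $j$, and that its size exceeds $g_{j-k}+\cdots+g_{j-1}$. Then $J_j\geq k$. These events are disjoint, so
\begin{align}\label{eq:onespike}
\E[J_j]\geq\epsilon(1-\epsilon)^M\sum_{k=1}^Mk\,\psi(g_{j-k}+\cdots+g_{j-1}).
\end{align}
For a period $K=1+x\geq1$, this gives $v_K-\frac12\geq\Gamma(x)$, while $v_K=\infty$ for $K<1$. The choice $\psi(x)=\PP(L>x)$ proves the lower bound in (a).

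Now let $\psi$ also be convex, and use (\ref{eq:area}) with $\beta=\frac12+\alpha$, where $\alpha=\Gamma_*/(1+2\Gamma_*)$. We have $\phi(1+g)\geq-\alpha+(\frac12-\alpha)g$, and the last sum in (\ref{eq:area}) is at least $\sum_j\E[J_j]$. If $n_0>M$, put $x=\sum_ig_i/(n_0-M)$. The average of $g_{j-k}+\cdots+g_{j-1}$ over $M<j\leq n_0$ is at most $kx$. By (\ref{eq:onespike}) and Jensen's inequality,
\begin{align}
\E[I(T)]-\beta T\geq-\beta^2-\alpha M+(n_0-M)\big[(1-2\alpha)\Gamma(x)-\alpha\big]\geq-\beta^2-\alpha M.
\end{align}
The final bound also holds if $n_0\leq M$. Letting $T\to\infty$ and using (\ref{eq:Gamma}), we get $v-\frac12\geq\alpha\geq(1-o(1))f(\mu)$. The convex choices $\psi(x)=\E[(1-x/L)^+]$, $\PP(L>x)$ and $(1-x/d)^+$ have $\mu=\E[L^2]/3$, $\E[L^2]$ and $d^2/3$. They give the lower bounds in (b), (c) and (d), respectively.

For the upper bound in (a) and (c), take $K=1+x$ with $x=(2\epsilon\E[L^2])^{1/3}$. Put $Z_i=Y_i-1$ and $\bar z=\epsilon\E[L]$, so that $\bar z<x$ for small $\epsilon$. The number of gaps between consecutive clean samples is distributed as $N=\min\{k\geq1:Z_1+\cdots+Z_k\leq kx\}$. It has finite mean, and
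\begin{align}
(N-1)(x-\bar z)\leq\bar z+\sum_{i=1}^N(Z_i-\bar z).
\end{align}
By Wald's identities, the last sum has mean zero and second moment at most $\epsilon\E[L^2]\E[N]$. Hence $\E[N-1]=O(\epsilon^{2/3})$ and $\E[(N-1)^2]\leq(1+o(1))x/2$. The renewal reward theorem gives $v_K=K\E[N^2]/(2\E[N])\leq\frac12+(1+o(1))\frac34x$, as required.

For the upper bound in (d), note that the system regenerates at each frame whose first sample is clean. Let $F$ be the number of frames between regenerations. A lone spike among the first $n-b$ samples is absorbed within its frame, so $\PP(F>1)\leq b\epsilon+(n\epsilon)^2$.

Suppose that $F>k$. The busy period that corrupts the first sample of frame $k+1$ began in some frame $i\leq k$. Its spikes up to that point have total size greater than $(k-i)d$, so frames $i,\ldots,k$ contain at least $k-i+1$ spikes. Repeating the argument with $i-1$ in place of $k$ shows that the first $k$ frames contain at least $k$ spikes. Thus $\PP(F>k)\leq\binom{nk}{k}\epsilon^k\leq(3n\epsilon)^k$. The expected integral of $a_t$ over frames $2,\ldots,F$ is therefore at most
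\begin{align}
\tfrac12(n+d)^2\,\E[F^2\mathbf 1_{\{F>1\}}]=O\big(n^2(b\epsilon+n^2\epsilon^2)\big)=o(1).
\end{align}
In the first frame, sample $i+1$ is corrupted with probability at most $i\epsilon$. By the expansion behind (\ref{eq:area}), the expected integral over this frame is at most
\begin{align}
\frac n2+d+\frac{d^2}{2b}+\Big(1+\frac db\Big)^2\sum_{i=1}^{n}i\epsilon(n-i)=\frac n2+\frac{5d}{4}+o(1).
\end{align}
Dividing by $(n+d)\E[F]\geq n+d$ bounds the time average of $a_t$ by $\frac12+(\frac34d+o(1))/n$. This equals $\frac12+(1+o(1))f(d^2/3)$.

Finally, $2v\to1$ by (a) and (b), so the last claim follows from Theorem~\ref{thm:open}.
\end{Proof}

By (a) and (b), the excess age of the best constant timer is asymptotically at most $3^{1/3}$ times the optimal excess. By (d), this factor is attained when $L=d$. In fact, every law in (d) other than the uniform one has $\E[L^2]>d^2/3$, so every constant timer is strictly suboptimal for small $\epsilon$. Adding preemptions to the timer does not help when $\E[X]>1$ is fixed. Finitely many of them do not change the average, and by (\ref{eq:slow}) a path with infinitely many has an upper average AoI of at least $m+\E[X]/2$.

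The factor has a simple explanation. With a constant timer, a spike of size $d$ always waits for a full amount $d$ of slack to accumulate. With the same average slack gathered into rests, it waits only for the remainder of the current frame. The cost of an outage is quadratic in its length, and the mean square of a uniform fraction is $1/3$.

\section{Numerical Results}

Table~\ref{tab:exp} evaluates the formulas of Theorem~\ref{thm:exp} for the exponential distribution and for the three shifted exponential distributions used in \cite{LU}. The values of $K^*$ and $AoI_{opt}$ apply to every law of $X$ with $\E[X]\geq2v$.

For comparison, a policy that always waits for the ACK has gaps of at least $Y_i+X_i$. By the argument for (\ref{eq:slow}), its average AoI is at least $m+(m+\E[X])/2$. The last column gives this bound at $\E[X]=2v$. It grows linearly with $\E[X]$, while the optimum stays fixed.

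\begin{table}[h]
\centering
\begin{tabular}{cc|cccc|c}
$C$ & $\gamma$ & $\E[Y]$ & $K^*$ & $2v$ & $AoI_{opt}$ & wait-for-ACK\\\hline
0 & 1 & 1 & 2.52 & 3.32 & 2.66 & 3.16\\
5 & 0.5 & 7 & 11.04 & 12.69 & 13.35 & 16.85\\
8 & 2 & 8.5 & 9.99 & 10.44 & 13.72 & 17.97\\
10 & 1 & 11 & 13.68 & 14.56 & 18.28 & 23.78
\end{tabular}
\caption{Optimal period, ACK threshold and optimal AoI for $Y=C+Exp(\gamma)$, with a lower bound for waiting. Values are rounded.}
\label{tab:exp}
\end{table}

The threshold can be close to the range covered by \cite{LU}. For $C=8$ and $\gamma=2$, that paper treats $X\leq8$, and ACKs lose all value once their mean service time reaches about $10.44$.

\section{Conclusion}

We have studied early sampling in the erasure queue of \cite{LU} with a slow ACK channel, unlimited buffers and preemption only after acknowledgement. Above a finite threshold on the mean ACK service time, an open-loop schedule is exactly optimal. A constant timer is such a schedule for every shifted exponential delay, but it is beaten by bursts and rests when the delay has rare spikes of a fixed size. We have not determined the optimal policy when $\E[X]<2v$ and $X\leq Y$ fails, and we do not claim that $2v$ is the smallest possible threshold. Finite buffers, and receivers that acknowledge only some of the samples, would need a separate analysis.

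\appendix

\section{Proof of Existence of an Optimal Schedule}\label{app:exist}

For large $T$, choose a schedule with $\E[I(T)]\leq vT+1$, and put $T'=T-T^{2/3}$. This schedule has at most $2T/m$ samples in $[0,T']$. Otherwise, their total service time would exceed $T$ with probability tending to one. All samples in $(T',T)$ would then be corrupted, giving $\E[I(T)]\geq(\frac12-o(1))T^{4/3}$.

Let $\chi_T$ be the counting measure of the samples in $[0,T']$, with the origin moved to a uniform point of $[0,T']$. Its intensity is at most $2T/(mT')$, so these random measures are tight in the vague topology. Let $\chi$ be a subsequential limit in law. A fixed shift changes the law of $\chi_T$ by $O(1/T)$ in total variation. Hence $\chi$ is stationary, and a.s.\ has no point at any given time.

For a counting measure $\omega$, feed its points in $(-M,0]$ to an empty queue. Let $\alpha_M(\omega)$ be the expected time since the last clean sample at time $0$, taken to be $M$ if there are no points. Suppose that $\omega_k\to\omega$ and that $\omega$ has no point at $-M$ or $0$. Then the points in this window converge. Corruption is a strict inequality, so for fixed service times a sample corrupted under $\omega$ is eventually corrupted under $\omega_k$. By Fatou's lemma, $\alpha_M$ is lower semicontinuous at $\omega$. Monotonicity gives $\E[\alpha_M(\chi_T)]\leq(vT+1+M^2)/T'$. Therefore, $\E[\alpha_M(\chi)]\leq v$ for every $M$.

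Mark the points of $\chi$ with independent service times. Let $a_t^{(M)}$ be the time since the last clean sample, computed in the same way from the window $(t-M,t]$. By monotonicity, it increases with $M$ to a stationary process $a_t^{(\infty)}$ of mean at most $v$. The open-loop policy that samples at the positive points of $\chi$ has $a_t=a_t^{(t)}\leq a_t^{(\infty)}$. By Birkhoff's ergodic theorem and Lemma~\ref{lem:age}, its objective in (\ref{eq:problem}) is at most $m+v$. By Fubini's theorem, the same holds for some fixed realization of $\chi$.

\section{Proof of (\ref{eq:scalar})}\label{app:scalar}

Put $\eta=H/(\frac12+H)$, $\lambda=\delta/K\in(0,1]$, $c=\eta/\lambda$ and $\ell=\log(1/\sigma)=\delta(1-\sigma)$. We first prove
\begin{align}\label{eq:facts}
c=\frac{(1-\nu)^2}{\ell}\leq\frac14,\qquad2\sigma\leq\eta\leq\frac{2\sigma}{1-\nu},\qquad\rho\leq(1-0.3\nu)\eta.
\end{align}
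Both $\sigma$ and $\nu=\ell/(e^\ell-1)$ decrease in $\delta$, and $\delta\geq2.5$ gives $\ell>2.2$. By (\ref{eq:root}), $c=H/(\delta s)=(1-\nu)^2/\ell$, which is at most $1/4$ if $\ell\geq4$. The function $\nu$ is convex in $\ell$, and its tangent at $\ell=2.7$ gives $1-\nu\leq0.437+0.137\ell$. This line is below the concave function $\sqrt\ell/2$ at $\ell=2.2$ and $\ell=4$, and hence between them. So $c\leq1/4$.

Next, $\eta=2\sigma/(1-\sigma(\ell-1))$, and this denominator lies in $[1-\nu,1-\sigma]$. This gives the bounds on $\eta$, and also $\rho/\eta\leq1-\frac{\nu-\sigma}{2(1-\sigma)}$. Since $\sigma\leq0.4\nu$, (\ref{eq:facts}) follows.

Write $r=g/\delta$, $\zeta=z/\delta$ and $u=G/K=1-\lambda(1-r)$, so that $u$ lies between $r$ and $1$. By (\ref{eq:root}), the left side of (\ref{eq:scalar}) divided by $\beta K$ is
\begin{align}\label{eq:Psi}
\Psi=(1-\eta)u^2-u+\theta\left[\eta\Big(1+2\log\frac wK\Big)+\lambda\big(1-\zeta-\rho D(\zeta)\big)\right].
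\end{align}
Let
\begin{align}
\kappa(x)=\frac{D(x)}{(1-x)^2}=\int_0^1\frac{1-y}{(1-y+yx)^2}\,dy.
\end{align}
This function is decreasing and convex, with $\kappa(1/3)<1$ and $\kappa(0.1)<1.74$. If $\theta=1$, $w=G$ and $u\geq1/3$, then (\ref{eq:Psi}) becomes
\begin{align}\label{eq:Psi1}
\Psi&=(1-\eta)(1-u)^2-2\eta D(u)-\lambda\big[\zeta-r+\rho D(\zeta)\big]\nonumber\\
&\geq(1-3\eta)\lambda^2(1-r)^2-\lambda\big[\zeta-r+\eta D(\zeta)\big].
\end{align}
With $\theta=1$ and $w=G$, every $\zeta\geq r$ satisfies (\ref{eq:adm}). There are three cases.

\begin{itemize}
\item \textbf{Case 1:} $r\geq1/3$, or $0.1\leq r<1/3$ and $u\geq0.4$.

Take $\theta=1$, $w=G$ and $\zeta=r$. By (\ref{eq:Psi1}), it suffices that $c(3\lambda+\kappa(r))\leq1$, and so that $3\lambda+\kappa(r)\leq4$. This is clear for $r\geq1/3$. Otherwise $\lambda\leq0.6/(1-r)$, and the convex function $1.8/(1-r)+\kappa(r)$ is below $4$ at both $r=0.1$ and $r=1/3$.

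\item \textbf{Case 2:} $r<0.1$ and $u\geq0.4$.

Here $\lambda\leq2/3$, so $\eta\leq1/6$. Put $\zeta_0=\eta/(1+\eta)$ and $A=\eta\log(1+1/\eta)\leq1/2$. Take $\theta=1$, $w=G$ and $\zeta=\max\{r,\zeta_0\}$. For $r\leq\zeta_0$,
\begin{align}
\zeta-r+\eta D(\zeta)=A-r\leq A(1-r)^2.
\end{align}
At $r=\zeta_0$ this says $\eta\kappa(\zeta_0)\leq A$. Since $\kappa$ decreases, the bound $A(1-r)^2$ also holds for $r>\zeta_0$. By (\ref{eq:Psi1}), it now suffices that
\begin{align}\label{eq:case2}
3\eta+c\log(1+1/\eta)\leq1.
\end{align}
The convex function $3\eta+\frac14\log(1+1/\eta)$ is below $0.99$ at $\eta=1/30$ and $\eta=1/6$, which proves (\ref{eq:case2}) between these points. If $\eta<1/30$, then $\sigma<1/60$, so $\delta>\ell>4$ and $\nu<0.1$. By (\ref{eq:facts}), $1+1/\eta\leq1/\sigma$, and hence $c\log(1+1/\eta)\leq(1-\nu)^2\leq1-7.6\sigma$. Also $3\eta\leq6.7\sigma$, so (\ref{eq:case2}) holds again.

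\item \textbf{Case 3:} $r<1/3$ and $u<0.4$.

Here $0.6<\lambda\leq2\delta s=2\nu/(1-\nu)^3$, which forces $\nu>0.17$. Hence $\rho\leq0.95\eta$ by (\ref{eq:facts}), and $\delta<3.1$ because $\delta e^{-\delta}=\nu e^{-\nu}$. Take
\begin{align}
w=0.42K,\qquad\theta=\frac{u}{0.42},\qquad\zeta=0.2+0.7r>r.
\end{align}
We first check the last condition in (\ref{eq:adm}). We have $p(x)=x^2\int_0^1ye^{-xy}\,dy$, and the logarithmic derivative of this integral is at least $-2/3$. Therefore,
\begin{align}
\frac{p(g)}{p(z)}\leq\frac{r^2}{\zeta^2}\,e^{2\delta(\zeta-r)/3}\leq\frac{r^2}{\zeta^2}\,e^{0.42-0.63r}.
\end{align}
Since $\theta\geq r/0.42$, we need only $0.42re^{0.42-0.63r}\leq\zeta^2$. On $[0,1/3]$, convexity gives $e^{-0.63r}\leq1-0.56r$, so the left side is at most $0.64r-0.35r^2$. The condition follows from $\zeta^2-0.64r+0.35r^2\geq(0.2-0.9r)^2$.

It remains to show $\Psi\geq0$. This is trivial if $u=0$. Otherwise, use $(1-\eta)u-1=-\eta-(1-\eta)\lambda(1-r)$ and $\eta=c\lambda$ in (\ref{eq:Psi}). With $(1+2\log0.42)/0.42>-1.751$ and $0.95/0.42<2.262$, we get
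\begin{align}
\frac{\Psi}{u\lambda}\geq\frac{1-\zeta}{0.42}-(1-r)-c\big[2.751-\lambda(1-r)+2.262\,\lambda D(\zeta)\big].
\end{align}
The bracket is positive, so we may replace $c$ by $1/4$. For fixed $\lambda$, the resulting expression is concave in $r$. At $r=0$ it is at least $0.2170-0.2078\lambda$, and at $r=1/3$ it is at least $0.0142\lambda-0.0053$. Both are positive for $0.6\leq\lambda\leq1$.
\end{itemize}

\end{document}
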